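# A Pseudo-Polynomial Approximation Scheme for Scheduling with Hard Memory Constraints and Few Spare Machines on Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study makespan minimization when every machine must store the data of its jobs and of their neighbors in a graph, as in a distributed mesh simulation. Angel, Morais and Regnault gave an approximation scheme for a constant number of machines and bounded tree-width, which may exceed the memory capacities. They asked about clique-width, local tree-width and planar graphs. We give a scheme that never exceeds a capacity, for any number $k$ of machines with arbitrary capacities. For every fixed $\varepsilon>0$ and every feasible planar instance, it finds a schedule whose makespan is within a factor $1+\varepsilon$ of the optimum for these $k$ machines, using at most $\lceil\varepsilon k\rceil$ spare machines of the largest capacity $M$. Its running time is polynomial in the input size and $M$. The same holds for graphs excluding a fixed apex minor, graphs of bounded clique-width, and bounded-degree graphs with efficiently computable strongly sublinear separators. Unless P = NP, neither the spare machines nor the dependence on $M$ can be removed, and the result fails for $K_{10}$-minor-free graphs.

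## 1 Introduction

This paper concerns the scheduling problem $P|G,mem|C_{max}$ of [1,2], with the number of machines as part of the input. The problem models a simulation on a mesh. A processor that updates a cell also reads the adjacent cells, so it must store a halo around the cells assigned to it. The time and memory limits play different roles here: a slightly unbalanced assignment runs slightly longer, whereas one that slightly overflows a memory may not run at all.

An instance consists of a *neighborhood graph* $G=(J,E)$ on $n$ jobs and of $k$ machines of equal speed. Job $j$ has a processing time $p_j$ and a memory weight $m_j$, and machine $l$ has a capacity $M_l$. All these numbers are nonnegative integers, and we put $M=\max_l M_l$. For $S\subseteq J$, let $p(S)$ and $m(S)$ be the sums over $S$, and let $N[S]$ consist of $S$ and its neighbors. A machine running $S$ needs time $p(S)$ and memory
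$$\mu(S)=m(N[S]).$$

A *schedule* assigns each job to one machine and **respects every capacity**. Its *makespan* is the largest time needed by a machine. An instance is *feasible* if it has a schedule, and $C^*$ is then the least makespan on the $k$ given machines.

Deciding feasibility contains Bin Packing, so some relaxation is unavoidable. We allow a few *spare machines*, that is, additional machines of capacity $M$. An algorithm is *pseudo-polynomial* if its running time is polynomial in the input size and $M$. Processing times are always written in binary.

### 1.1 Related problems

For constant $k$, the makespan and the capacities can both be approximated within $1+\varepsilon$ when $G$ has bounded path-width [1] or bounded tree-width [2]. When $G$ has no edges and the capacities are equal, the problem is two-dimensional vector packing. For that case, Bansal, Eliáš and Khan [4] gave an asymptotic scheme that relaxes only one of the two dimensions.

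With zero processing times and equal capacities, we obtain bin packing with overlapping items [12], also called virtual machine packing [22]. Most of the known guarantees concern the case where each job needs a root-to-leaf path of a tree. There the ratio for the number of machines was improved from 3 [22] to 2 [19], and then to about 1.691 in pseudo-polynomial time by Dufay, Mathieu and Zhou [8]. Becker and Paul [5] gave a scheme for the same case that exceeds the capacity.

### 1.2 Main Contribution

For every fixed $\varepsilon>0$, we give a pseudo-polynomial algorithm that schedules any feasible planar instance with makespan at most $(1+\varepsilon)C^*$ and at most $\lceil\varepsilon k\rceil$ spare machines (Theorem 1). The result also covers bounded clique-width, all minor-closed classes of bounded local tree-width with halos of any fixed depth, and bounded-degree graphs with efficiently computable strongly sublinear separators. It thus addresses the graph classes proposed in [2] without bounding $k$ and without overflowing any memory.

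Theorem 2 shows that local tree-width is the relevant boundary. If Minimum Bisection on planar graphs is not in P, then for a connected graph $F$ such a scheme exists on the $F$-minor-free graphs exactly when they have bounded local tree-width. For $F=K_{10}$, the assumption P ≠ NP suffices to rule it out.

The main difficulty is that memory loads cannot be rounded, and a dynamic program cannot remember the exact loads of many machines. We overcome it with a structural statement for graphs of bounded clique-width. Among a constant number of nested partitions of the jobs, there is a fine one and a much coarser one such that, in some near-optimal schedule, *no machine meets two fine blocks of the same coarse block*. The ways to split a fine block can be enumerated exactly, and they interact only through the few interfaces of the coarse blocks. This leads to a linear program that can be rounded with few spare machines.

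Several ingredients come from earlier work. Our volumes and first partition adapt the reduced lengths and components of [8], which build on [5,17]. Counting unions of neighborhoods across a cut follows [6]. The rounding uses linear grouping [11] and the sparsity of basic solutions [14,15], and the passage to planar graphs uses Baker's shifting [3].

### 1.3 Outline of the Paper

Section 2 introduces blocks, interfaces and volumes. Section 3 treats bounded clique-width with a given target makespan. Section 4 derives the main theorem, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Definitions

In Sections 2 and 3, only a subset $W\subseteq J$ with $N[W]=J$ has to be scheduled. The other vertices merely carry data. We also fix an integer target makespan $C\ge1$.

**Decompositions.** A *decomposition* of $G$ is a rooted binary tree $T$ whose leaves are the vertices of $G$. Let $J_u$ be the set of leaves in the subtree of node $u$. Two vertices of $J_u$ are in the same *class of $u$* if they have the same neighbors outside $J_u$. The *width* $h$ is the largest number of classes of a node. Two facts are immediate.

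- **(F1)** If $S\subseteq J_u$, then $N[S]\setminus J_u$ depends only on which classes of $u$ meet $S$.
- **(F2)** If $S\cap J_u=\emptyset$, then $N[S]\cap J_u$ is a union of classes of $u$.

For fixed $c$, a graph of clique-width at most $c$ has a $(2^{3c+2}-1)$-expression that can be computed in polynomial time [20]. Its union operations form a decomposition of constant width. Clique-width does not increase under induced subgraphs or disjoint unions.

**Blocks.** A *block* is a set $J_u$, or a set $J_u\setminus J_v$ where $v$ is a descendant of $u$. A set $Z$ of nodes is *closed* if it contains the root and the lowest common ancestor of any two of its nodes. The smallest closed set containing $s$ given nodes has at most $2s+1$ nodes.

For closed $Z$, let $\mathcal P(Z)$ be the partition of $J$ into the nonempty leaf sets of the components of $T-Z$ and the singletons of the leaves in $Z$. At most one node of $Z$ has its parent in a given component, since the lowest common ancestor of two such nodes would lie in that component. Hence $\mathcal P(Z)$ consists of blocks. Each component hangs below a node of $Z$, so $|\mathcal P(Z)|\le 2|Z|$. If $Z'\subseteq Z$ is closed, then $\mathcal P(Z)$ refines $\mathcal P(Z')$.

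**Interfaces.** The *interface* of a job set $S$ at a block $X$ is the set of data that $S$ needs across the boundary of $X$:
$$I_X(S)=\big(N[S\cap X]\setminus X\big)\cup\big(N[S\setminus X]\cap X\big).$$
For $X=J_u\setminus J_v$, it is the union of
$$N[S\cap X]\setminus J_u,\qquad N[S\cap X]\cap J_v,\qquad N[S\setminus J_u]\cap X,\qquad N[S\cap J_v]\cap X.$$
For $X=J_u$, read $J_v=\emptyset$. By (F1) and (F2), each of these four sets belongs to an explicit list of at most $2^h$ sets. We can therefore compute a list $\mathcal I(X)$ of at most $q:=16^h$ sets that contains every interface at $X$.

**Pieces.** A *piece* is a pair $(P,A)$ with $P\subseteq W$ and $A\subseteq J$. It has *base* $A$, *size* $x=m(N[P]\setminus A)$ and *time* $p(P)$. For a family $\mathcal F$ of pieces, let $\mathrm{mem}(\mathcal F)$ be the weight of the union of their bases plus the sum of their sizes. A machine running all the jobs of $\mathcal F$ needs memory at most $\mathrm{mem}(\mathcal F)$.

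Given a partition $\mathcal P$ of $J$ into blocks, the *$\mathcal P$-pieces* of $S\subseteq W$ are the pairs $(S\cap X,I_X(S))$ for the blocks $X\in\mathcal P$ that meet $S$.

**Lemma 1.** *The family $\mathcal F$ of $\mathcal P$-pieces of $S$ satisfies $\mathrm{mem}(\mathcal F)=\mu(S)$.*

*Proof.* Let $D_X=N[S\cap X]\setminus I_X(S)$. Then $D_X\subseteq X$, and $D_X$ is disjoint from $N[S\setminus X]$. For any other block $X'$ we have $I_{X'}(S)\cap X\subseteq N[S\setminus X]$. Thus the sets $D_X$ and the union of the bases are pairwise disjoint. Their union is $N[S]$. ∎

**Volumes.** A piece is *admissible* if $m(A)+x\le M$ and $p(P)\le C$. Its *volume* is then
$$\nu=\frac{x}{M-m(A)}+\frac{p(P)}{C},$$
where $0/0=0$. If $\mathrm{mem}(\mathcal F)\le M$, the sizes in $\mathcal F$ sum to at most $M-m(A)$ for every base $A$ of $\mathcal F$. For a family of admissible pieces, it follows that
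$$\mathrm{mem}(\mathcal F)\le M\ \text{ and total time}\le\alpha C\quad\Longrightarrow\quad\text{total volume}\le 1+\alpha. \tag{1}$$

**Lemma 2.** *Admissible pieces with a common base and total volume $V$ can be scheduled in polynomial time on at most $2V+1$ spare machines, with makespan at most $C$.*

*Proof.* Start with one group per piece, and merge two groups whenever their total volume is at most 1. Each final group is a single piece or has volume at most 1, so it fits on one machine. All groups but at most one have volume above $1/2$. ∎

Finally, let $\kappa(X)$ be the least number of machines of capacity $M$ on which $X\cap W$ can be scheduled with makespan at most $C$. This function is monotone and subadditive. A machine *meets* $X$ if it runs a job of $X$.

## 3 An Algorithm for Bounded Clique-width Using Linear Programming

The algorithm has three steps. It builds nested partitions of $J$, solves a linear program for each two consecutive partitions, and rounds one of the solutions. Section 3.1 describes these steps. Sections 3.2 and 3.3 establish correctness and complexity.

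### 3.1 The Algorithm

Fix $h$ and a number $\eta\le 1/50$ such that $1/\eta$ is a positive integer. Define the integer constants
$$t=\frac3\eta,\qquad L=\frac t\eta,\qquad K_0=\frac{36q}{\eta},$$
$$r_i=\frac{tK_i}{\eta},\qquad b_i=\frac{108\,q\,t\,r_i}{\eta^2},\qquad K_{i+1}=2b_iK_i\qquad(0\le i<L).$$
We use the following exact dynamic program as a subroutine.

**Lemma 3.** *Fix $h$ and $r$. Let a decomposition of width at most $h$, a set $Q\subseteq W$ and sets $A_1,\dots,A_r\subseteq J$ be given. In time polynomial in $n$, $m(J)$ and $p(Q)$, one can list all vectors*
$$\big(m(N[P_s]\setminus A_s),\ p(P_s)\big)_{1\le s\le r}$$
*that arise from partitions of $Q$ into possibly empty sets $P_1,\dots,P_r$, with one partition for each vector.*

*Proof.* The *profile* of a partition of $Q\cap J_u$ records the following for each $s$: the set $N[P_s]\setminus J_u$, the time $p(P_s)$, and the weight $m((Y\cap N[P_s])\setminus A_s)$ for each class $Y$ of $u$. By (F1) there are polynomially many profiles.

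Let $u$ have children $v$ and $v'$. Each class of $u$ is a disjoint union of classes of $v$ and $v'$. By (F2), a class $Y$ of $v$ is either contained in $N[P_s\cap J_{v'}]$ or disjoint from it, and the profile at $v'$ tells us which. In the first case $Y\cap N[P_s]=Y$. In the second, $Y\cap N[P_s]=Y\cap N[P_s\cap J_v]$. The same holds with $v$ and $v'$ exchanged. Times add, and the neighborhoods outside $J_u$ are obtained by union.

Hence the profiles at the children determine the profile at $u$. We compute all attainable profiles bottom-up, keeping one partition for each. The root has a single class, so its profiles give the required vectors. ∎

With empty sets $A_s$, Lemma 3 solves instances with a constant number of machines exactly, and it decides whether $\kappa(X)$ is at most a given constant. If $k<K_L$, we solve the instance in this way. From now on $k\ge K_L$, so $k$ is at least $K_0$ and at least every $b_i$.

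**Step 1: nested partitions.** We make $L+1$ bottom-up traversals of $T$, each starting with no marked node. When a node $u$ is visited, its *residual tree* consists of the nodes reachable downward from $u$ without entering an already marked node.

- In traversal 0, mark $u$ if the set $X$ of vertices of $G$ in its residual tree has $\kappa(X)>K_0$.
- In traversal $i+1$, mark $u$ if $u\in Z_i$ and its residual tree contains at least $b_i$ nodes of $Z_i$.

Here $Z_i$ is the smallest closed set containing the nodes marked in traversal $i$. Put $\mathcal P_i=\mathcal P(Z_i)$. Since $Z_{i+1}\subseteq Z_i$, the partition $\mathcal P_i$ refines $\mathcal P_{i+1}$.

**Step 2: the linear programs.** For each $i<L$ we define the following objects.

- A *kind* is a pair $(A,\pi)$, where $A\in\mathcal I(X)$ for some $X\in\mathcal P_{i+1}$, and $\pi$ is a multiple of $\eta C/t$ in $[0,(1+3\eta)C]$.
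- A *slot* is a triple $(A,\pi,x)$, where $(A,\pi)$ is a kind and the *size* $x$ is a nonnegative integer with $m(A)+x\le M$. A job set $P$ *fits* this slot if $m(N[P]\setminus A)\le x$ and $p(P)\le\pi$.
- An *option* for $Q\in\mathcal P_i$ is a multiset of at most $r_i$ slots such that $Q\cap W$ can be partitioned into sets fitting them, one set per slot.
- A *configuration* $c$ is a multiset of at most $t$ slots with $\sum\pi\le(1+3\eta)C$ whose *demand* $d(c)=m(\bigcup A)+\sum x$ is at most $M$.
- The *pool* consists of the $k$ given machines and $\lfloor20\eta k\rfloor$ spare machines.

There is a variable $z_{Q,o}\ge0$ for each option $o$ of each $Q\in\mathcal P_i$, and a variable $y_c\ge0$ for each configuration $c$. Let $\#_{a,x}$ count the slots of kind $a$ and size at least $x$ in a multiset. For $x\in\{0,\dots,M\}$, put
$$D_a(x)=\sum_{Q,o}z_{Q,o}\,\#_{a,x}(o),\qquad U_a(x)=\sum_c y_c\,\#_{a,x}(c),\qquad D_0(x)=\sum_{c:\,d(c)\ge x}y_c .$$
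Let $U_0(x)$ be the number of pool machines of capacity at least $x$. The program $\mathrm{LP}_i$ is
$$\sum_o z_{Q,o}=1\quad\text{for all }Q\in\mathcal P_i, \tag{2}$$
$$D_a(x)\le U_a(x),\qquad D_0(x)\le U_0(x)\quad\text{for all kinds }a\text{ and all }x. \tag{3}$$

**Step 3: rounding.** Take an index $i$ for which $\mathrm{LP}_i$ has a solution $(z,y)$. For each function $\Phi$ among $D_0$, the $D_a$ and the $U_a$, cut $\{0,\dots,M\}$ into the maximal intervals on which $\lfloor\Phi/r_i\rfloor$ is constant. The endpoints of these intervals are the *checkpoints* of $\Phi$.

Consider the polyhedron defined by nonnegativity, by (2), and by the equations stating that each function keeps its value at each of its checkpoints. It contains $(z,y)$. Compute a vertex $(z',y')$ of it, and proceed as follows.

1. If $z'$ uses several options of a block $Q$, schedule $Q\cap W$ on $K_i$ new spare machines by Lemma 3. Otherwise partition $Q\cap W$ according to its option, and label each part with its slot.
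2. Create $\lceil y'_c\rceil$ copies of each configuration $c$. Give a new spare machine to one copy of each $c$ with fractional $y'_c$, and to each of the $r_i$ other copies of largest demand. Match the remaining copies to the pool machines, in decreasing order of demand and capacity.
3. For each kind, give a new spare machine to each of the $2r_i$ parts of that kind whose labels have the largest sizes. Match the remaining parts to the slots of that kind in all the copies, in decreasing order of size. Each such part runs on the machine holding its slot.

If fewer than $r_i$ copies or $2r_i$ parts are available, all of them receive new machines.

**Proposition 1.** *Fix $h$ and $\eta$ as above. Suppose that a decomposition of width at most $h$ is given, and that $W$ has a schedule of makespan at most $C$ on the $k$ given machines. Then the algorithm schedules $W$ with makespan at most $(1+3\eta)C$ and at most $33\eta k$ spare machines, in time polynomial in the input size, $M$ and $C$.*

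### 3.2 Algorithm Correctness

Fix a schedule $S_1,\dots,S_k$ of makespan at most $C$. By Lemma 1 and (1), the $\mathcal P_0$-pieces of each $S_l$ are admissible and have total volume at most 2. We first bound the numbers of blocks.

**Lemma 4.** *Every $X\in\mathcal P_i$ has $\kappa(X)\le K_i$. Moreover, $q|\mathcal P_0|\le\eta k$ and $|\mathcal P_{i+1}|\le 6k/b_i$ for $i<L$.*

*Proof.* A component of $T-Z_0$ lies in the residual tree of its top node, which was not marked. A singleton has $\kappa\le1$. Thus $\kappa(X)\le K_0$ for all $X\in\mathcal P_0$.

Let $s$ nodes be marked in traversal 0, so that $|\mathcal P_0|\le4s+2$. The vertex sets of their residual trees are pairwise disjoint. Each is a union of blocks of $\mathcal P_0$ and has $\kappa>K_0$. Now apply Lemma 2 to the $\mathcal P_0$-pieces of $S_1,\dots,S_k$, separately for each block and base. Together with subadditivity, this gives
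$$sK_0\le\sum_{X\in\mathcal P_0}\kappa(X)\le 4k+q|\mathcal P_0|\le4k+q(4s+2).$$
Since $K_0\ge8q$, we get $s\le 8k/K_0+1/2$, and so $|Z_0|\le 16k/K_0+2\le18k/K_0$. Hence $q|\mathcal P_0|\le\eta k$ and $|Z_0|\le k$.

Traversal $i+1$ marks at most $|Z_i|/b_i\le k/b_i$ nodes, so $|\mathcal P_{i+1}|\le 4k/b_i+2\le6k/b_i$. A component of $T-Z_{i+1}$ contains fewer than $b_i$ nodes of $Z_i$. Otherwise their lowest common ancestor, which lies both in the component and in $Z_i$, would have been marked. Each block of $\mathcal P_{i+1}$ is therefore a union of at most $2b_i$ blocks of $\mathcal P_i$. By induction it has $\kappa\le 2b_iK_i=K_{i+1}$. ∎

A machine may meet arbitrarily many blocks. The next lemma reduces this number to a constant without increasing the memory load of any given machine.

**Lemma 5.** *There is a schedule of makespan at most $(1+2\eta)C$, with at most $17\eta k$ spare machines, in which each given machine meets at most $t$ blocks of $\mathcal P_0$ and each spare machine meets one.*

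*Proof.* Consider the $\mathcal P_0$-pieces of $S_1,\dots,S_k$. Pieces of volume at least $\eta$ stay where they are. Pieces of volume zero are *evicted*, meaning that they will go to spare machines. We call the other pieces *small*.

The *slope* $\theta_e\in[0,1]$ of a small piece $e$ is the share of the first term in its volume $\nu_e$. If $e$ has base $A$, its size and time are
$$x_e=\theta_e\nu_e\,(M-m(A)),\qquad p_e=(1-\theta_e)\,\nu_e\,C. \tag{4}$$
Cut $[0,1]$ into $1/\eta$ intervals of length $\eta$. Sort the small pieces into *families* by block, base and slope interval. By Lemma 4 there are at most $q|\mathcal P_0|/\eta\le k$ families.

*Forming bundles.* Lay out the pieces of a family in order of nondecreasing slope, as consecutive half-open intervals of lengths $\nu_e$ covering some $[0,\Lambda)$. From left to right, group consecutive pieces into *bundles* of volume in $[\eta,2\eta)$, leaving a remainder of volume below $\eta$. Keep a bundle if its interval, shifted right by $2\eta$, is still contained in $[0,\Lambda)$. Evict all other pieces of the family. They have total volume at most $4\eta$, since the first evicted bundle, if any, ends after $\Lambda-2\eta$.

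For a kept bundle $b$, let $\nu_b$, $x_b$ and $p_b$ be the sums over its pieces, and let $\theta_b$ be their volume-weighted mean slope. Then (4) holds for $b$ as well.

*Assigning bundles fractionally.* For a piece $e$ of the same family, let $\ell_{be}$ be the length of the intersection of the interval of $e$ with the shifted interval of $b$. Then $\sum_e\ell_{be}=\nu_b$ and $\sum_b\ell_{be}\le\nu_e$. If $\ell_{be}>0$, then $e$ comes after every piece of $b$, so
$$\theta_b\le\theta_e\le\theta_b+\eta .$$
Give the fraction $\ell_{be}/\nu_b$ of $b$ to the machine that ran $e$. In place of $e$, this machine receives size and time
$$\sum_b\ell_{be}\,\theta_b\,(M-m(A))\le x_e,\qquad \sum_b\ell_{be}\,(1-\theta_b)\,C\le p_e+\eta\nu_eC .$$
Doing this for all families gives a fractional assignment of the kept bundles with three properties:

- a machine receives only bundles whose base was the base of one of its original pieces;
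- it receives size at most the total size of its original small pieces;
- it receives time at most the total time of these pieces plus $2\eta C$.

*Making the assignment integral.* The fractional assignments with these properties form a polytope. Apart from nonnegativity, it has one equation per bundle and $2k$ inequalities. At a vertex, the number of positive variables exceeds the number of bundles by at most $2k$, so at most $2k$ bundles are split. Evict the pieces of these bundles, of total volume at most $4\eta k$.

Machine $l$ has acquired no new base, and its total size has not increased. Its new family $\mathcal F$ of pieces therefore satisfies $\mathrm{mem}(\mathcal F)\le\mu(S_l)\le M_l$, by Lemma 1. Its time is at most $(1+2\eta)C$, so by (1) its volume is at most 3. Each of its bundles and unmoved pieces has volume at least $\eta$ and lies in one block. Hence it meets at most $3/\eta=t$ blocks.

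The evicted pieces have total volume at most $8\eta k$. We pack them by Lemma 2, separately for each block and base. This takes at most $16\eta k+q|\mathcal P_0|\le17\eta k$ spare machines. ∎

We can now prove the structural statement announced in the introduction.

**Lemma 6.** *For some $i<L$, there is a schedule on the pool, of makespan at most $(1+2\eta)C$, such that:*

1. *each machine meets at most $t$ blocks of $\mathcal P_i$, no two of which lie in the same block of $\mathcal P_{i+1}$;*
2. *each block of $\mathcal P_i$ is met by at most $r_i$ machines.*

*For this $i$, the program $\mathrm{LP}_i$ has a solution.*

*Proof.* Start from Lemma 5, and let $n_i(l)$ be the number of blocks of $\mathcal P_i$ met by machine $l$. This number is nonincreasing in $i$. It starts at no more than $t$ on a given machine, and it is constant on a spare machine. Summing over $i$ shows that some $i<L$ satisfies
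$$\sum_l\big(n_i(l)-n_{i+1}(l)\big)\le tk/L=\eta k .$$
Within each block of $\mathcal P_{i+1}$ that it meets, let each machine keep its jobs from just one of the blocks of $\mathcal P_i$ that it meets there. Move its jobs from each other block of $\mathcal P_i$ to a new spare machine. The number of new machines is the sum above, and property 1 now holds.

There are at most $tk+17\eta k\le2tk$ pairs consisting of a machine and a block of $\mathcal P_i$ that it meets. So at most $2tk/r_i$ blocks are met by more than $r_i$ machines. By Lemma 4, we can move all the jobs of each such block to $K_i\le r_i$ new spare machines. This takes at most $2\eta k$ machines, preserves property 1 and establishes property 2. In total, at most $20\eta k$ spare machines are used.

Finally, cut the job set of each machine into its $\mathcal P_{i+1}$-pieces. Give each piece the slot formed by its base, its time rounded up to a multiple of $\eta C/t$, and its exact size. A machine has at most $t$ pieces, so its rounded times sum to at most $(1+3\eta)C$. By Lemma 1, its slots form a configuration whose demand is its memory load.

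By property 1, the jobs of each piece lie in a single block $Q\in\mathcal P_i$. By property 2, the slots of the pieces in $Q$ form an option for $Q$. These options and configurations give an integer solution of $\mathrm{LP}_i$. ∎

**Lemma 7.** *From any solution of $\mathrm{LP}_i$, Step 3 produces a schedule of makespan at most $(1+3\eta)C$ that uses at most $13\eta k$ spare machines outside the pool.*

*Proof.* Let $\chi\ge1$ be the number of kinds. There are at most $2t/\eta$ values of $\pi$, so Lemma 4 gives
$$\chi\le q\cdot\frac{6k}{b_i}\cdot\frac{2t}{\eta}=\frac{\eta k}{9r_i}. \tag{5}$$
The pool has at most $2k$ machines. By (3), $D_0(0)\le2k$ and $\sum_aD_a(0)\le\sum_aU_a(0)\le2tk$. All $2\chi+1$ functions are nonnegative and nonincreasing, so the total number $B$ of checkpoints satisfies
$$B\le2\Big(\frac{6tk}{r_i}+2\chi+1\Big)\le\frac{12tk}{r_i}+6\chi .$$

Write $\Phi'$ for the function $\Phi$ evaluated at $(z',y')$. It is nonincreasing, and it agrees with $\Phi$ at both ends of each interval. On such an interval $\Phi$ varies by less than $r_i$, so $|\Phi'-\Phi|\le r_i$ everywhere. Therefore
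$$D'_0(x)\le U_0(x)+r_i,\qquad D'_a(x)\le U'_a(x)+2r_i\qquad\text{for all }a\text{ and }x .$$

In item 2, at most $U_0(x)$ of the remaining copies thus have demand at least $x$, for every $x$. The sorted matching places each of them on a pool machine of sufficient capacity.

In item 3, at most $U'_a(x)$ of the remaining parts of kind $a$ have a label of size at least $x$. The copies contain at least $U'_a(x)$ slots of that kind and of size at least $x$. So each of these parts is matched to a slot that it fits.

A machine holding configuration $c$ then needs memory at most $d(c)$. A part placed alone needs memory at most $m(A)+x\le M$. In both cases the time is at most $(1+3\eta)C$.

It remains to count the new machines. The vertex $(z',y')$ has at most $|\mathcal P_i|+B$ positive coordinates, and (2) forces at least one for each block. Hence the number of blocks with several options plus the number of positive $y'_c$ is at most $B$. By (5), the number of new machines is at most
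$$K_iB+r_i+2r_i\chi\le12\eta k+9r_i\chi\le13\eta k .$$
∎

Lemmas 6 and 7 give the makespan and the number of spare machines stated in Proposition 1.

### 3.3 Algorithm Complexity

Under the hypothesis of Proposition 1, we have $m(J)\le kM$ and $p(W)\le kC$. The algorithm rejects any input that violates these bounds. Step 1 makes $O(n)$ calls to Lemma 3 with $r=K_0$.

There are $O(n(M+1))$ slots. Options and configurations contain a constant number of slots, so they can be enumerated in polynomial time, using Lemma 3 to recognize the options. All the linear programs thus have polynomial size, and their solutions and vertices can be computed in polynomial time. This completes the proof of Proposition 1. ∎

## 4 Application of a Shifting Technique

We now pass to graphs of unbounded width by moving a set of jobs of small volume to spare machines. A graph is *apex* if deleting some vertex makes it planar. We use two published results.

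- A minor-closed class has tree-width bounded by a function of the diameter, that is, bounded local tree-width, if and only if it excludes an apex graph [10].
- For fixed $\rho$ and $w$, the $\rho$-th powers of graphs of tree-width at most $w$ have bounded clique-width [13].

**Theorem 1.** *Fix $0<\varepsilon\le1$ and one of the following settings.*

- **(a)** *The clique-width of $G$ is bounded by a constant.*
- **(b)** *An apex graph $F$ and an integer $\rho\ge1$ are fixed. The input includes an $F$-minor-free graph $H$ with $J\subseteq V(H)$, and two jobs are adjacent in $G$ exactly when their distance in $H$ is at most $\rho$.*
- **(c)** *The degree of $G$ is bounded by a constant $\Delta$. For a constant $\beta>0$, in every induced subgraph on $s$ vertices one can find in polynomial time $O(s^{1-\beta})$ vertices whose deletion leaves components of at most $2s/3$ vertices.*

*Then a pseudo-polynomial algorithm schedules every feasible instance with makespan at most $(1+\varepsilon)C^*$ and at most $\lceil\varepsilon k\rceil$ spare machines, respecting all capacities. In setting (a), $\lfloor\varepsilon k\rfloor$ spare machines suffice.*

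Planar graphs fall under (b), with $F=K_5$, $H=G$ and $\rho=1$. So do planar meshes in which cells sharing a corner are adjacent: take for $H$ the incidence graph of cells and corners, and $\rho=2$. Larger values of $\rho$ give deeper halos. Well-shaped meshes in any fixed dimension are the standard example for (c) [18].

*Proof.* Let $\eta=1/\lceil50/\varepsilon\rceil$. Suppose first that we know a positive integer $\hat C\ge C^*$. Replace each $p_j$ by $\lfloor p_jn/(\eta\hat C)\rfloor$, and set $C=n/\eta$. The scaled instance has a schedule $S_1,\dots,S_k$ of makespan at most $C$. Conversely, a scaled makespan of at most $(1+3\eta)C$ corresponds to a true makespan of at most $(1+4\eta)\hat C$.

We show below how to find such a schedule with the stated number of spare machines. Its validity can be checked, and the procedure succeeds whenever $\hat C\ge C^*$. Binary search therefore finds a successful $\hat C\le\max(C^*,1)$. If $C^*=0$, every schedule has makespan zero.

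**Setting (a).** Proposition 1 with $W=J$ uses at most $33\eta k\le\varepsilon k$ spare machines.

**Setting (b).** Run a breadth-first search in each component of $H$. Any fixed number of consecutive levels induce a graph of bounded tree-width. Indeed, in each component, deleting the later levels and contracting the earlier ones gives an $F$-minor-free graph of bounded diameter.

Put a job at depth $d$ in *layer* $\lfloor d/\rho\rfloor$. Adjacent jobs lie in equal or consecutive layers. The jobs of $s$ consecutive layers induce in $G$ an induced subgraph of the $\rho$-th power of the graph formed by at most $(s+2)\rho$ consecutive levels of $H$. For fixed $s$, this subgraph has bounded clique-width.

Let *strip* $s$ consist of layers $3s$, $3s+1$ and $3s+2$. For $0\le a<1/\eta$, let $X_a$ be the union of the strips $s\equiv a\pmod{1/\eta}$. Cut each $S_l$ along the strips into pieces with empty base. The closed neighborhood of a vertex meets at most two strips, so the sizes of these pieces sum to at most $2\mu(S_l)$. The total volume over all machines is thus at most $3k$. For some $a$, the pieces inside $X_a$ have volume at most $3\eta k$, and Lemma 2 gives
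$$\kappa(X_a)\le k_1:=\lfloor6\eta k\rfloor+1 .$$
The algorithm tries every $a$.

The set $N[J\setminus X_a]$ avoids the middle layer of every strip in $X_a$, and $N[X_a]$ avoids the middle layer of every other strip. Each component of $G[N[J\setminus X_a]]$ or $G[N[X_a]]$ therefore lies within $3/\eta$ consecutive layers. So both graphs have bounded clique-width.

Apply Proposition 1 to $W=J\setminus X_a$ with the given machines, and to $W=X_a$ with $k_1$ machines of capacity $M$. Since $33\eta<1$, the second call adds at most $k_1-1$ machines to these $k_1$. The total number of spare machines is at most
$$33\eta k+2k_1-1\le45\eta k+1<\varepsilon k+1 ,$$
and hence at most $\lceil\varepsilon k\rceil$.

**Setting (c).** We use a weighted form of recursive separation; see [9] for related arguments. Let $\nu_j$ be the volume of the piece $(\{j\},\emptyset)$, and put $\omega_j=\sum_{j'\in N[j]}\nu_{j'}$. Since $m(J)\le kM$ and $p(J)\le kC$, we have $\sum_j\nu_j\le(\Delta+2)k$, and so $\omega(J)\le(\Delta+2)^2k$. Let $R=(\Delta+2)^3/\eta$. We delete vertices in three rounds.

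1. Delete each $j$ that has $\omega_j=0$ or has a neighbor of weight at least $R\omega_j$. This deletes weight at most $\Delta\,\omega(J)/R$.
2. On the remaining graph, $\lfloor\log_R\omega_j\rfloor$ changes by at most 1 along an edge. Delete the lightest residue class of this value modulo $R$, of weight at most $\omega(J)/R$. Within each remaining component, the weights differ by a factor of at most $R^R$.
3. In each component, delete separators recursively until all components have at most $s_0$ vertices. Charging each separator to the vertices of the subgraph that it splits gives a geometric series, so the fraction of vertices deleted is $O(s_0^{-\beta})$, as in [16]. Choose the constant $s_0$ so that this fraction is at most $R^{-R-1}$. The deleted weight is then at most $\omega(J)/R$.

The deleted set $Y$ has $\omega(Y)\le(\Delta+2)\,\omega(J)/R\le\eta k$. The jobs of $N[Y]$ have total volume at most $\omega(Y)$, so Lemma 2 places them on at most $2\eta k+1$ spare machines.

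For $W=J\setminus N[Y]$, the set $N[W]$ avoids $Y$. Thus $G[N[W]]$ has components of bounded size, and Proposition 1 applies. In total we use at most $35\eta k+1<\varepsilon k+1$ spare machines. ∎

If $M$ is very large, one may round all weights and capacities down to multiples of $\delta M/n$ before applying Theorem 1. The running time becomes polynomial in the input size and $1/\delta$, and each capacity is exceeded by at most $\delta M$.

## 5 Limits of the Approximation Scheme

Two relaxations in Theorem 1 are needed even when $G$ has no edges, unless P = NP. Without spare machines, we would solve Bin Packing, which is strongly NP-hard. With makespan at most $C^*$, we would obtain an asymptotic scheme for two-dimensional vector packing with polynomially bounded integers. The reduction of Woeginger [23], as corrected by Ray [21], rules this out.

The next theorem concerns the running time and the graph classes. It holds already for equal capacities and zero processing times.

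**Theorem 2.** *Suppose that, for a constant $\gamma$, an algorithm schedules every feasible instance on a graph class $\mathcal G$ with at most $\gamma k+O(1)$ spare machines.*

1. *If $\mathcal G$ contains all forests, $\gamma<1/2$ and the algorithm is polynomial, then P = NP.*
2. *If $\mathcal G$ contains all $F$-minor-free graphs for some connected non-apex graph $F$, $\gamma<1/2$ and the algorithm is pseudo-polynomial, then Minimum Bisection on planar graphs is in P.*
3. *If $\mathcal G$ contains all $K_{10}$-minor-free graphs, $\gamma<1/6$ and the algorithm is pseudo-polynomial, then P = NP.*

*Proof.* We build bipartite graphs between *tasks*, which have memory weight zero, and *data*, each adjacent to some task. As a job, a datum can run next to an adjacent task at no cost. So only the tasks need to be assigned. We always run the algorithm for its time bound and check its output.

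*Statements 1 and 2.* Take such a graph with a capacity $M_0$. Add a datum of weight $M_0+1$ adjacent to all tasks, make $g$ disjoint copies, and set $M=2M_0+1$ and $k=2g$. A machine can run tasks from only one copy, and then has room $M_0$ for their other data.

If the original tasks fit on two machines of capacity $M_0$, the new instance is feasible. Otherwise it needs at least $3g$ machines. For a large constant $g$, the algorithm distinguishes these cases.

For statement 1, take a Partition instance with sum $2M_0$. Create one task per number, with a private datum of that weight. The resulting graph is a forest.

For statement 2, take a planar graph $H$ on $2s$ vertices and a cut bound $b\le|E(H)|$, and put $w=2s+b$. Each vertex $v$ becomes a task with a private datum of weight $w-\deg(v)$. Each edge becomes a datum of weight 2 adjacent to its two ends. A task set $S$ then needs memory $w|S|+\mathrm{cut}_H(S)$.

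With $M_0=ws+b$, two machines suffice exactly when $H$ has a bisection cutting at most $b$ edges. All weights are polynomially bounded. Every component of the final graph is apex, so it has no $F$ minor.

*Statement 3.* We compute the independence number $\alpha(H)$ of a planar graph $H$, which is NP-hard. The gadget is in the spirit of three-terminal cuts [7]. Orient $H$ arbitrarily. Create three *heavy* data $a_1,a_2,a_3$ and the following tasks:

- three anchors $\tau_1,\tau_2,\tau_3$, where $\tau_s$ needs the two heavy data other than $a_s$;
- a task $v$ needing $a_3$, for each vertex $v$;
- tasks $e'$ needing $a_1$ and $e''$ needing $a_2$, for each arc $e=uv$.

Next add *light* data, each adjacent to two tasks. For each arc $e=uv$, the pairs $(u,e')$, $(e',e'')$ and $(e'',v)$ each share a datum of weight 1. Each vertex task $v$ shares a datum of weight $\mathrm{outdeg}(v)$ with $\tau_1$, and a datum of weight 1 with $\tau_2$.

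Let $\Sigma$ be the total light weight. Give each heavy datum weight $\Sigma+1$, and set $M=3\Sigma+2$, so that a machine stores at most two heavy data. For a triple $(\sigma_1,\sigma_2,\sigma_3)\in\{0,\dots,\Sigma\}^3$, give $\tau_s$ a private datum of weight $\Sigma-\sigma_s$. Deleting $a_1,a_2,a_3,\tau_1,\tau_2$ leaves a planar graph, so there is no $K_{10}$ minor.

On three machines, the anchors must be apart. Number the machines so that machine $s$ runs $\tau_s$. It has room $\sigma_s$ for light data and cannot store $a_s$. A light datum is stored once if its two tasks are together, and twice otherwise.

Let $\xi_v=1$ if task $v$ runs on machine 2, and $\xi_v=0$ if it runs on machine 1. For an arc $uv$, the best placement of $e'$ and $e''$ keeps $1+\xi_u(1-\xi_v)$ of its three pairs together. For given $\xi$, the largest light weight stored only once is therefore
$$\sum_{uv}\big(1+\xi_u(1-\xi_v)\big)+\sum_v\big((1-\xi_v)\,\mathrm{outdeg}(v)+\xi_v\big)=2|E(H)|+\sum_v\xi_v-\sum_{uv}\xi_u\xi_v .$$
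Its maximum over $\xi$ is $2|E(H)|+\alpha(H)$. So the least value of $\sigma_1+\sigma_2+\sigma_3$ for which three machines suffice is $2\Sigma-2|E(H)|-\alpha(H)$.

To test a triple, take $g$ disjoint copies and $k=3g$. In any schedule the anchors occupy $3g$ distinct machines, each of which can serve only its own copy. Every other machine serves at most two copies, since every task needs a heavy datum. A schedule with fewer than $g/2$ spare machines thus runs all the tasks of some copy on three machines. For a large constant $g$, the algorithm finds such a schedule exactly when the triple is feasible. Testing all triples gives $\alpha(H)$. ∎

## 6 Conclusion

On planar graphs and the other classes of Theorem 1, memory capacities can be respected exactly for any number of machines. This costs a factor $1+\varepsilon$ in makespan, at most $\lceil\varepsilon k\rceil$ spare machines of the largest capacity, and pseudo-polynomial time.

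Three questions remain. First, the degree of our polynomial is very large: already for fixed width it is doubly exponential in $1/\varepsilon^2$, so a practical scheme would need further ideas. Second, when the capacities differ widely, it would be preferable to use spare machines whose capacities follow those of the given ones. Third, for weights written in binary, Theorem 2 shows that about $k/2$ spare machines are necessary in polynomial time unless P = NP. We do not know whether $(1/2+\varepsilon)k+O(1)$ suffice on planar graphs.
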